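# The price of unbalanced signs: sharp width requirements for interpolation with shallow neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow network with $k$ hidden units and $d$ inputs can fit arbitrary labels on $n$ random points once $kd$ is of order $n$. The standard results of this kind, and the convergence guarantees of Oymak and Soltanolkotabi, use equally many positive and negative output weights. We ask how much width is needed when only $m$ output weights are negative. For bias-free ReLU networks on the sphere we determine the capacity up to logarithmic factors, at every polynomial width and for every fixed $m\ge5$. When $k\le d^{3/2}$ it equals $d\,k^{\gamma_m}$, for explicit rational numbers $\gamma_5=425/729<\gamma_6<\dots<1$. Moreover $m(1-\gamma_m)\to(\frac12-\log\frac32)^{-1}\approx10.58$. Thus any bounded number of negative weights forces polynomial overparameterization. In contrast, for $d<n\le d^2$, about $\log n$ negative weights restore the threshold $kd\approx n$ up to logarithms.

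## 1 Introduction

### 1.1 Motivation

Overparameterization is usually measured by comparing the number of trainable weights with the number of samples. Oymak and Soltanolkotabi [1] make a strong case for this measure. They freeze the output layer of a shallow network and prove convergence of gradient descent under conditions on the parameter count $kd$. Their experiments show a phase transition close to $kd=n$.

These results have a second hypothesis: half of the frozen output weights are positive and half are negative. Some negative weights are clearly needed, since otherwise a ReLU network has nonnegative outputs. It is much less clear how many. A few might suffice. Alternatively, one might need order $n/d$ of them, as in the usual constructions, which pair each positive unit with a negative one.

In this paper we show that both guesses are wrong, and we find the exact rate at which width compensates for missing negative weights. The construction places the negative units at a sequence of small angles from one another. The matching impossibility result uses a dual certificate adapted to the network's own weights, and it applies regardless of the training algorithm.

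### 1.2 Model

We use the model of [1],
$$f(x;W)=\sum_{\ell=1}^k v_\ell\,\phi(\langle w_\ell,x\rangle),$$
where $W\in\mathbb R^{k\times d}$ is trainable and $v\in\mathbb R^k$ is fixed with nonzero entries. A unit is *positive* or *negative* according to the sign of $v_\ell$. Unless stated otherwise, $\phi(t)=t_+=\max(t,0)$. The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere, and they form the rows of $X$.

We write $f(W)\in\mathbb R^n$ for the outputs on the data. We say that $v$ *interpolates* if $W\mapsto f(W)$ is onto $\mathbb R^n$. A *skip connection* is an additional trainable linear term.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for the Euclidean norm, and take natural logarithms. Numerical constants are denoted by $c,C$. Constants depending only on $m$ and on the exponent $\kappa$ below are denoted by $K$. Unnumbered constants may change between occurrences.

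## 2 Main results

### 2.1 Capacity with a fixed number of negative weights

**Definition 2.1 (Capacity exponents).** For $\kappa>0$, set $a_0=e_0=0$ and define $a_j=a_j(\kappa)$ and $e_j=e_j(\kappa)$ by
$$a_{j+1}=e_j+\min\Big\{\frac12,\ \frac{\kappa-e_j}{3}\Big\},\qquad e_j=\max_{J\subseteq[j]}\frac1{|J|+1}\sum_{s\in J}a_s.\tag{2.1}$$
We put $\gamma_m=a_m(1)$.

**Theorem 2.2.** Fix $m\ge5$ and $\kappa>0$. Let $k=\lfloor d^\kappa\rfloor$, and let $v\in\mathbb R^k$ have exactly $m$ negative entries. There is a constant $K$ such that the following hold with probability tending to one as $d\to\infty$.

(i) If $n\le d^{1+a_m(\kappa)}/\log^Kd$, then $v$ interpolates.

(ii) If $n\ge d^{1+a_m(\kappa)}\log^Kd$ and the labels are i.i.d. uniform signs independent of $X$, then
$$\inf_W\|f(W)-y\|_\infty\ge1-o(1).$$

With a skip connection, both statements hold for every $m\ge1$.

For $\kappa\le3/2$ the minimum in (2.1) is always attained by its second term, so $a_m(\kappa)=\kappa\gamma_m$. The threshold is then the power law
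$$n\approx d\,k^{\gamma_m}.$$

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\gamma_m$ | $1/3$ | $4/9$ | $41/81$ | $133/243$ | $425/729$ | $6679/10935$ |

For larger $\kappa$ the exponent is piecewise linear in $\kappa$ and eventually constant.

### 2.2 Recovering the parameter count

The next theorem describes how the power law approaches $n\approx kd$.

**Theorem 2.3.** We have $\lim_{m\to\infty}m(1-\gamma_m)=\big(\frac12-\log\frac32\big)^{-1}=10.578\ldots$

Our construction also allows $m$ to grow with $n$, and it covers the softplus activation used in [1].

**Theorem 2.4.** Let $m\ge5$, $n>d$, $\kappa>0$, and $\Lambda=(n/d)^{1/a_m(\kappa)}$. Assume $d\ge Cm^2\Lambda^{2a_1(\kappa)}\log^2n$. With probability at least $1-1/n$, every $v$ with at least $m$ negative entries and at least
$$Cm^3\Lambda^\kappa\log^2n$$
positive entries interpolates. The same is true for every continuous activation with $\sup_t|\phi(t)-t_+|<\infty$. With a skip connection, any $m\ge1$ is allowed.

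**Corollary 2.5.** Let $d$ be large and $d<n\le d^2$. With probability at least $1-1/n$, every $v$ with at least $\log n$ negative entries and $C(n/d)\log^5n$ positive entries interpolates, for both ReLU and softplus.

Indeed, take $\kappa=1$ and $m=\lceil\log n\rceil$. Theorem 2.3 gives $\Lambda\le Cn/d\le Cd$, and $2a_1=2/3$.

We highlight three consequences.

**Boundedly many negative weights have a polynomial cost.** Fix $m\ge5$ and let $n=d^{1+a}$ with $0<a<3\gamma_m/2$. The least interpolating width is $(n/d)^{1/\gamma_m+o(1)}$. For large $m$, the required ratio $kd/n$ is therefore about $(n/d)^{10.58/m}$.

**Balanced signs are unnecessary.** Corollary 2.5 covers the range $d<n\le d^2$ treated in the corollaries of [1]. There, logarithmically many negative units do the work of the usual order $n/d$, at a polylogarithmic cost in width.

**The transition is all or nothing.** Below the threshold every label vector is fitted exactly. Above it, on random signs, no weights of any size improve appreciably on the zero function in the maximum norm.

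These results concern the existence of interpolating weights. We do not claim that gradient descent finds them. The impossibility result is proved for ReLU and fixed $m$, and it uses the absence of biases. With biases, one unit can isolate any point of the sphere.

## 3 The need for negative weights beyond width

This section explains (2.1) informally. Scale the inputs to be standard Gaussian.

Up to a linear function on a half-space, a unit at a small angle from a reference direction $u_0$ is supported on the thin wedge between the two hyperplanes. Positive units can only raise the output on their wedges. Unwanted increases must therefore fall inside wedges of negative units, where they can be removed. Suppose the $s$th negative unit is at angle $\theta_s=d^{a_s}\,d/n$ from $u_0$.

The number of points within distance $\varepsilon$ of $u_0^\perp$ that escape the first $j$ wedges is about $n\varepsilon\prod_{s\le j}\min(1,\varepsilon/\theta_s)$. A positive unit has enough parameters to avoid about $d$ such points. Equating these numbers shows that it can tilt by $\varepsilon=d^{e_j}\,d/n$ without doing harm.

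A tilt of this size can reach about $d\varepsilon^2/\theta_{j+1}^2$ chosen points of the next wedge. This number must be at least one, which gives $a_{j+1}\le e_j+1/2$. Together, the $k$ positive units must reach all $n\theta_{j+1}$ points of that wedge, which gives $3a_{j+1}\le\kappa+2e_j$. The last layer consists of all remaining points, so $\theta_m=1$ and $n=d^{1+a_m}$.

Most of our work goes into showing that no other arrangement does better.

## 4 Prior art

Interpolation with order $n/d$ units goes back to Baum [2]. Bubeck, Eldan, Lee and Mikulincer [3] fit real labels with $4\lceil n/d\rceil$ ReLU units with biases, half of them negative. We borrow their "derivative neuron" in the last step of Theorem 5.2. Madden and Thrampoulidis [4] treat smooth activations, and Montanari and Zhong [5] treat the tangent model. None of these works limits the number of negative output weights.

Signs do appear as hypotheses elsewhere. The landscape result of [6] for quadratic activations assumes at least $d$ output weights of each sign. Gamarnik, Kızıldağ and Zadik [7] show that nonnegative output weights act as a regularizer. Efficient learning of networks with no or few negative output weights is studied in [8, 9], and the capacity of sign-constrained perceptrons in [10]. We know of no published bound on the width needed to interpolate with a prescribed number of negative units.

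Proving rigidity by a dual certificate is a standard idea in sparse recovery. See [11] for the role of nonnegativity and [12] for ReLU networks with weight decay. Our certificate has to work without a norm penalty and without any separation between the units. Finally, Kabluchko [13] showed that the Poisson zero cell has order $d^{3/2}$ facets on average. This is the geometric counterpart of the value $1+a_1(\kappa)=3/2$ for large $\kappa$.

## 5 Proofs

### 5.1 Preliminaries

The next lemma and Theorem 2.3 are proved in Appendix A.

**Lemma 5.1.** The sequences $a_j$ and $e_j$ increase strictly to $\kappa$. They obey $0<a_{j+1}-e_j\le a_1$, $e_4>a_1$, and
$$e_j=\sum_{s=1}^j(a_s-e_j)_+.\tag{5.1}$$

We use two standard probabilistic facts.

- The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [14].
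- Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Consider a class of sets with at most $S$ traces on any $2n$ points, and put $h=\log(4S/\delta)/n$. With probability at least $1-2\delta$, every set $A$ in the class obeys $P(A)-P_n(A)\le2\sqrt{hP(A)}$ and $P_n(A)-P(A)\le2\sqrt{hP_n(A)}$ [15, Theorem 5.1].

### 5.2 A meta-theorem for interpolation

**Theorem 5.2.** Let $x_1,\dots,x_n$ and $u_0,\dots,u_{m-1}$ be vectors with $\sigma_i:=\operatorname{sign}\langle u_0,x_i\rangle\neq0$. Set
$$B_j=\{i:\sigma_i\langle u_s,x_i\rangle<0\text{ for some }s\le j\}\quad(0\le j<m),\qquad B_m=[n].$$
Suppose the layers $B_{j+1}\setminus B_j$ are partitioned into $p$ groups in total. Suppose each group $I\subseteq B_{j+1}\setminus B_j$ has linearly independent inputs and a vector $w_I$ with
$$\langle w_I,x_i\rangle=0\quad(i\in I),\qquad\sigma_i\langle w_I,x_i\rangle>0\quad(i\notin B_j\cup I).\tag{5.2}$$
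Then every $y\in\mathbb R^n$ can be written as
$$y=\sum_{\ell=1}^{p+1}\phi(Xw_\ell)-\sum_{s=0}^{m-1}M_s\phi(Xu_s)-M_m\phi(-Xu_0),\tag{5.3}$$
where the vectors $w_\ell$ and the numbers $M_s\ge0$ depend continuously on $y$.

**Proof.** Define $g(w)\in\mathbb R^n$ by
$$g(w)_i=\phi(-\sigma_i\langle w,x_i\rangle)=\phi(\langle w,x_i\rangle)-\mathbb 1_{\{\sigma_i=1\}}\langle w,x_i\rangle.\tag{5.4}$$
Put $q_j=\sum_{s\le j}g(u_s)$ for $j<m$, and $q_m=\phi(Xu_0)+\phi(-Xu_0)$. Each $q_j$ is nonnegative with support exactly $B_j$.

Let $y'$ be supported on $B_{j+1}$. Choose $M\ge0$ so that $y''=y'+Mq_{j+1}\ge0$. For each group $I$ in layer $j$, let $b_I$ be the least-norm solution of $\langle b_I,x_i\rangle=-\sigma_iy''_i$ for $i\in I$. By (5.2), for large $M'$ the vector $g(M'w_I+b_I)$ equals $y''$ on $I$ and vanishes outside $B_j\cup I$. Hence $y''-\sum_Ig(M'w_I+b_I)$ is supported on $B_j$.

Start from $y$ and apply this step for $j=m-1,\dots,0$. Since $B_0=\emptyset$, we obtain $y$ as a sum of $p$ vectors $g(w)$ minus a nonnegative combination of the $q_j$. Expanding by (5.4) gives the form (5.3) with $p$ positive units and one extra term $\mathbb 1_{\{\sigma_i=1\}}\langle b,x_i\rangle$. For large $M''$ this term equals $\phi(\langle M''u_0+b,x_i\rangle)-M''\phi(\langle u_0,x_i\rangle)$.

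For continuity, take $M,M',M''$ to be a large constant, depending only on the given vectors, times $\|y'\|,\|b_I\|,\|b\|$ respectively. ∎

### 5.3 Proofs for the construction (Theorems 2.4 and 2.2(i))

The hypotheses of Theorem 5.2 are unchanged by positive rescaling of the inputs, so we verify them for $x_i\sim\mathcal N(0,I_d)$. Let $\zeta_0,\dots,\zeta_{m-1}$ be standard basis vectors, distinct except that $\zeta_4=\zeta_1$. Let $V$ be their span, and set
$$\theta_j=\Lambda^{a_j}\frac dn,\qquad\varepsilon_j=\Lambda^{e_j}\frac d{8n},\qquad u_0=\zeta_0,\qquad u_s=\zeta_0+\theta_s\zeta_s\quad(1\le s<m).$$
Note that $\theta_m=1$.

**Counting points.** For $0\le j<m$, let $Z_j=\{i:\max_{s\le j}|\langle u_s,x_i\rangle|\le\varepsilon_j\}$. Since $e_4>a_1$, the set $J=\{s\in[j]:a_s>e_j\}$ does not contain both $1$ and $4$. The coordinates of $x_i$ along $\zeta_0$ and $\zeta_s$, $s\in J$, are therefore independent. By (5.1),
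$$\mathbb E|Z_j|\le n\varepsilon_j\prod_{s\in J}\frac{\varepsilon_j}{\theta_s}\le\frac d8.$$
For $j+1<m$, a point of layer $j$ has opposite signs on $u_0$ and $u_{j+1}$. This has probability at most $\theta_{j+1}/\pi$.

By the Chernoff bound and Gaussian tails, outside an event of probability $2me^{-cd}+2mn^{-7}$ the following hold:

- $|Z_j|\le d/4$ and $|B_{j+1}\setminus B_j|\le n\theta_{j+1}$ for all $j$;
- $|\langle\zeta_s,x_i\rangle|\le4\sqrt{\log n}$ for all $s,i$.

Each $i$ in layer $j$ then obeys $|\langle u_0,x_i\rangle|\le4\theta_{j+1}\sqrt{\log n}$, and hence $|\langle u_s,x_i\rangle|\le8\theta_{j+1}\sqrt{\log n}$ for $s\le j$.

**Forming groups.** Condition on the projections of the inputs onto $V$. These determine all the sets above. Split layer $j$ into as few groups as possible of size at most
$$N_j=\frac{d\,\Lambda^{-2(a_{j+1}-e_j)}}{(512\,m\log n)^2}.$$
Our hypothesis gives $N_j\ge1$. Since $3a_{j+1}-2e_j\le\kappa$, the number of groups is
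$$p\le\sum_{j<m}\Big(\frac{2n\theta_{j+1}}{N_j}+1\Big)\le Cm^3\Lambda^\kappa\log^2n.$$

**Verifying (5.2).** Fix a group $I$ in layer $j$, and let $\bar u$ be the average of $u_0,\dots,u_j$. Let $\Pi$ project onto the orthogonal complement of $V$ and of the inputs indexed by $Z_j\setminus I$. Its rank is at least $d/2$.

Given $\Pi$, the vectors $\Pi x_i$, $i\in I$, are independent standard Gaussians in its range. Their least singular value is at least $\sqrt d/2$, except with probability $2e^{-cd}$. So the least-norm $b$ in the range of $\Pi$ with $\langle\bar u+b,x_i\rangle=0$ on $I$ obeys
$$\|b\|\le16\,\theta_{j+1}\sqrt{N_j\log n/d}.$$

For $i\notin Z_j\cup I$, the variable $\langle b,x_i\rangle$ is conditionally $\mathcal N(0,\|b\|^2)$. Except with probability $2n^{-7}$, all these variables are at most $4\|b\|\sqrt{\log n}\le\varepsilon_j/m$ in absolute value. For $i\in Z_j\setminus I$ we have $\langle b,x_i\rangle=0$.

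If $i\notin B_j$, then $\sigma_i\langle\bar u,x_i\rangle\ge\max_{s\le j}|\langle u_s,x_i\rangle|/m$. This is positive, and it exceeds $\varepsilon_j/m$ when $i\notin Z_j$. Thus $w_I=\bar u+b$ obeys (5.2). There are at most $n$ groups, so the total failure probability is at most $1/n$.

**Removing one negative unit.** Formula (5.3) has $m+1$ negative units. With a skip connection, use $\phi(-Xu_0)=\phi(Xu_0)-Xu_0$. Without one, note that $u_1=(1-t)u_0+tu_4$ for $t=\theta_1/\theta_4\in(0,1)$. Therefore
$$0=(1-t)\phi(-Xu_0)+t\phi(-Xu_4)+\phi(Xu_1)-(1-t)\phi(Xu_0)-t\phi(Xu_4)-\phi(-Xu_1).$$
Add $M_1+M_m/(1-t)$ times this identity to (5.3). The negative units are now $u_0,-u_1,u_2,\dots,u_{m-1}$, and there are $p+4$ positive units. Absorb the magnitudes $|v_\ell|$ by homogeneity and set unused weights to zero. This gives a continuous map $y\mapsto W(y)$ with $f(W(y))=y$.

**Other activations.** If $\phi$ is continuous and within a bounded distance of ReLU, then $f(W(y'))=y'+E(y')$ with $E$ continuous and bounded. By Brouwer's theorem, $y'\mapsto y-E(y')$ has a fixed point, and there $f(W(y'))=y$. This proves Theorem 2.4.

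For Theorem 2.2(i) it suffices to take the largest permitted $n$. Then $\Lambda\le d/\log^{K/a_m}d$. Since $2a_1\le1$, both conditions of Theorem 2.4 hold when $K$ is large. ∎

### 5.4 Proof of impossibility (Theorem 2.2(ii))

Fix $m\ge1$ and let $d$ be large. Set
$$L=\log d,\qquad\Lambda=dL^{10/\min(1,\kappa)}.$$
After discarding samples we may assume $n=\lceil dL^2\Lambda^{a_m}\rceil$. Put
$$\tau=dL^2/n,\qquad t_s=\Lambda^{a_s}\tau\le1\quad(0\le s\le m).$$

From now on $x_i\sim\mathcal N(0,I_d)$, and the actual inputs are $x_i/\|x_i\|$. For $\alpha\in\mathbb R^n$ define
$$F_\alpha(w)=\sum_i\alpha_i|\langle w,x_i\rangle|.$$
Given any network, we will find $\alpha$ nearly proportional to $-y$ such that $X^T\alpha=0$, $F_\alpha=0$ at the negative units, and $F_\alpha\ge0$ at the positive units.

#### 5.4.1 A uniform event

The facts in Section 5.1 and union bounds show that, with probability $1-o(1)$:

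- **(E1)** $\|x_i\|=(1+o(1))\sqrt d$ uniformly in $i$.
- **(E2)** $\sum_{i\in I}\langle b,x_i\rangle^2\le K(d+|I|L)$ for all $I\subseteq[n]$ and all unit $b$.
- **(E3)** $|P_n(A)-P(A)|\le K\big(\sqrt{P(A)dL/n}+dL/n\big)$ for every Boolean combination $A$ of at most $2m+4$ affine half-spaces in the variables $(x,y)$.

For (E3) we used $\log S\le KdL$. By (E2) and Cauchy–Schwarz, there is $K_0$ such that for all unit $b$ and all $I$,
$$\sum_{i\in I}|\langle b,x_i\rangle|\le K(d+|I|\sqrt L),\qquad|I_b|\le\frac dL,\qquad\sum_{i\in I_b}|\langle b,x_i\rangle|\le Kd,\tag{5.5}$$
where $I_b=\{i:|\langle b,x_i\rangle|>K_0\sqrt L\}$. The rest of the proof is deterministic on this event, and all bounds are uniform over networks.

#### 5.4.2 Choosing a scale

Fix a network. Absorbing norms into $v$, whose entries may now vanish, assume all $w_\ell$ are unit vectors. Let $u_1,\dots,u_m$ be the negative units and $V$ their span.

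For unit vectors put $\rho(u,w)=\rho_u(w)=\sqrt{1-\langle u,w\rangle^2}$. This is a metric on lines, and $\min_\pm\|u\pm w\|\le\sqrt2\rho(u,w)$.

Let $\lambda_1\le\dots\le\lambda_{m-1}$ be the edge lengths of a minimum spanning tree on $u_1,\dots,u_m$ for $\rho$, and set $\lambda_m=\infty$. Let $j\ge0$ be the first index with $\lambda_{j+1}>t_{j+1}$. Define
$$\varepsilon=\Lambda^{e_j}\tau,\qquad\Delta=t_{j+1},\qquad R=\Delta/L^2,\qquad r=\Delta/L^3.$$
By Lemma 5.1, each of $r/\varepsilon$, $r/t_j$ and $nr/d$ is at least $d^{1/K}$.

The first $j$ edges form a forest whose $s$th edge has length at most $t_s$. Distinct components are more than $\Delta$ apart. Since $F_\alpha$ is even, we may flip signs so that the $s$th edge has Euclidean length at most $\sqrt2t_s$. Choose one vertex in each component, and call these the *centers* $z_1,\dots,z_q$.

Call a unit $w_\ell$ *thin* if its projection $c_\ell$ onto $V^\perp$ has norm at most $2\varepsilon$. We discard index $i$ in each of the following cases.

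- (a) In some component, the numbers $\langle u,x_i\rangle$ do not all have the same nonzero sign.
- (b) The projection of $x_i$ onto $V$ has norm above $K_0\sqrt{mL}$.
- (c) We have $\min_s|\langle z_s,x_i\rangle|>R$, and $|\langle c_\ell,x_i\rangle|>R/4$ for some thin unit.

The other indices are *kept*. The next lemma is the only place where the width enters.

**Lemma 5.3.** At most $n\Delta/L^6$ indices are discarded, and at most $md$ satisfy (b).

**Proof.** Case (a) has Gaussian probability at most $Kt_j$, so by (E3) it occurs at most $Knt_j$ times. For (b), apply (5.5) to an orthonormal basis of $V$. Both counts are $o(n\Delta/L^6)$.

For (c), suppose first that $a_{j+1}=e_j+1/2$. Then $R\ge L^3\sqrt d\,\varepsilon$, so (E1) rules out (c). Otherwise $3a_{j+1}=\kappa+2e_j$. By (E2), each thin unit accounts for at most $Kd\varepsilon^2/R^2$ indices. Since $k\le\Lambda^\kappa/L^{10}$, the total is at most
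$$KdL^{-6}\Lambda^{\kappa-2(a_{j+1}-e_j)}=KdL^{-6}\Lambda^{a_{j+1}}=Kn\Delta/L^8.\qquad∎$$

#### 5.4.3 Building blocks

Even functions on the sphere are extended to $\mathbb R^d$ homogeneously of degree one. The symbols $\operatorname{Lip}$ and $\nabla$ refer to this extension. For unit $z,w$ we have $G(z)=\langle\nabla G(z),z\rangle$ wherever the gradient exists, and
$$|G(z)-G(w)|\le\sqrt2\operatorname{Lip}(G)\rho(z,w),\qquad\operatorname{Lip}(\psi\circ\rho_u)\le\sup_{[0,1]}|\psi|+\sup_{[0,1]}|\psi'|.\tag{5.6}$$

All coefficient vectors below are supported on the kept indices. We say that $\alpha$ *represents* a pair $(G,p)$ *within* $\eta$ if
$$\operatorname{Lip}(F_\alpha-G)+\|X^T\alpha-p\|\le\eta.$$
We put $\operatorname{size}(\alpha)=\|\alpha\|_1+n\Delta\|\alpha\|_\infty$. For a function $\omega(x,y)$, the vector $[\omega]$ has entries $\omega(x_i,y_i)/n$ on the kept indices. Define
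$$\omega_{u,\theta}(x)=\sqrt{\frac\pi2}\,\frac{1+\theta^2}\theta\exp\Big(-\frac{\langle u,x\rangle^2}{2\theta^2}\Big).$$

**Lemma 5.4 (Sampling).** Let $\|u\|=1$ and $r\le\theta\le2$. The vectors
$$[\omega_{u,\theta}],\qquad[\sqrt{\pi/2}\,],\qquad[\sqrt{\pi/2}\operatorname{sign}\langle u,x\rangle],\qquad[y]$$
have $\ell_1$ norm at most $K$. Within $L^{-2}$, they represent $(\sqrt{\rho_u^2+\theta^2},0)$, $(1,0)$, $(0,u)$ and $(0,0)$ respectively.

Let $\chi_0(t)=(1-t^2)_+^2$ and $\chi_1(t)=(1-t)_+^2+2t$. An *atom of scale* $\theta$ is a function $\theta\chi_0(\rho_u/\theta)$ or $\theta\chi_1(\rho_u/\theta)$. Atoms are $C^1$ on the sphere. A function is *$K$-simple* if it is a linear combination of $1$ and of atoms with scales in $[\Delta/K,1]$, with coefficients whose absolute values sum to at most $K$.

**Lemma 5.5 (Approximation).** For every $K$ and $\eta>0$ there is $K'$ with the following property for large $d$. If $G$ is $K$-simple and $\|p\|\le K$, then $(G,p)$ is represented within $\eta$ by a vector of size at most $K'$.

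These two lemmas are proved in Appendix B.

By (a), $F_\alpha$ is differentiable at the centers. Define the linear map
$$\mathcal D(\alpha)=(X^T\alpha,\nabla F_\alpha(z_1),\dots,\nabla F_\alpha(z_q)).$$
For $\mathbf p=(p_0,\dots,p_q)$ put
$$\|\mathbf p\|_*=\max\Big\{\max_{s\ge0}\|p_s\|,\ \max_{1\le s<t\le q}\frac{|\langle p_s,z_s\rangle-\langle p_t,z_t\rangle|}{\rho(z_s,z_t)}\Big\}.$$
If $G$ is $C^1$ and $\alpha$ represents $(G,p)$ within $\eta$, then (5.6) gives
$$\|\mathcal D(\alpha)-(p,\nabla G(z_1),\dots,\nabla G(z_q))\|_*\le\sqrt2\eta.\tag{5.7}$$

**Lemma 5.6 (Exact correction).** For every $\mathbf p$ there is $\beta$ with $\mathcal D(\beta)=\mathbf p$ and $\operatorname{Lip}(F_\beta)+\operatorname{size}(\beta)\le K_1\|\mathbf p\|_*$.

**Lemma 5.7 (Model certificate).** There is a function $\Phi=G+\sum_s\mu_s\rho_{z_s}$, with $G$ being $K_2$-simple and $0<\mu_s\le K_2$, such that:

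- $\Phi(w)\ge\min_s\rho(z_s,w)/K_2$ on the sphere;
- $\Phi-\mu_s\rho_{z_s}$ has zero value and zero gradient at $z_s$, for each $s$.

These are proved in Appendix C. The last ingredient, proved in Appendix D, shows that the negative units cannot clear the neighborhood of a center's hyperplane.

**Lemma 5.8.** Let $z$ be a center, $b\in V\cap z^\perp$, and $0\ne c\in V^\perp$. At least $d$ kept indices obey
$$0<\langle z,x_i\rangle\le\varepsilon,\qquad\langle b,x_i\rangle\le0,\qquad\langle c,x_i\rangle\le-\|c\|.\tag{5.8}$$

#### 5.4.4 Completing the proof

Take $\Phi$ from Lemma 5.7, and smooth its tips by setting $\widetilde\Phi=G+\sum_s\mu_s\sqrt{\rho_{z_s}^2+r^2}$. Then $\widetilde\Phi\ge\Phi$. At each center, $\widetilde\Phi$ has value in $[0,Kr]$ and tangential gradient of norm at most $Kr^2/\Delta^2$. Hence
$$\|(0,\nabla\widetilde\Phi(z_1),\dots,\nabla\widetilde\Phi(z_q))\|_*\le Kr/\Delta=o(1).$$

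Fix $\eta=1/(6K_2(1+K_1))$. Let $\beta$ represent $(G,0)$ within $\eta$, as in Lemma 5.5, and put
$$\alpha^0=\beta+\sum_s\Big(\mu_s[\omega_{z_s,r}]+\frac1L[\omega_{z_s,R}]\Big)-\sqrt L\,[y].$$
By Lemma 5.4 and (5.6), $\alpha^0$ represents $(\widetilde\Phi,0)$ within $\eta+o(1)$. So $\|\mathcal D(\alpha^0)\|_*\le2\eta$ by (5.7). Adding the correction of Lemma 5.6 for $-\mathcal D(\alpha^0)$ gives a vector $\alpha$ with
$$\mathcal D(\alpha)=0,\qquad\operatorname{Lip}(F_\alpha-\widetilde\Phi)\le2(1+K_1)\eta,\qquad\|\alpha+\sqrt L[y]\|_1\le K.\tag{5.9}$$

Both $\beta$ and the correction have size at most $K$. The weights $\omega_{z,\theta}$ are nonnegative, and $\omega_{z,R}\ge3/(4R)$ when $|\langle z,x\rangle|\le R$. Therefore every kept index obeys
$$\alpha_i\ge-\frac{2\sqrt L}{n\Delta},\qquad\text{and}\qquad\alpha_i\ge\frac L{2n\Delta}\ \text{ if }\ \min_s|\langle z_s,x_i\rangle|\le R.\tag{5.10}$$

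**Negative units.** On the kept points, a negative unit $u$ has the same signs as the center $z$ of its component. Hence $F_\alpha(u)=\langle\nabla F_\alpha(z),u\rangle=0$.

**Positive units far from the centers.** Let $w$ be a positive unit, $z$ a nearest center, and $\varrho=\rho(z,w)$. Since $F_\alpha(z)=0$, (5.6) and (5.9) give
$$F_\alpha(w)\ge\widetilde\Phi(w)-\widetilde\Phi(z)-\frac\varrho{2K_2}\ge\frac\varrho{2K_2}-Kr.$$
This is nonnegative unless $\varrho\le Kr$.

**Positive units near a center.** Suppose $\varrho\le Kr$. Up to sign, write $w=\sqrt{1-\varrho^2}\,z+b+c$ with $b\in V\cap z^\perp$ and $c\in V^\perp$. Then $\|b\|,\|c\|\le Kr$. With $\sigma_i=\operatorname{sign}\langle z,x_i\rangle$,
$$F_\alpha(w)=F_\alpha(w)-\langle\nabla F_\alpha(z),w\rangle=2\sum_i\alpha_i\,\phi(-\sigma_i\langle w,x_i\rangle).\tag{5.11}$$

If $\alpha_i<0$, then $i$ is kept and $\min_s|\langle z_s,x_i\rangle|>R$. By (b), $|\langle b,x_i\rangle|\le Kr\sqrt L\le R/4$. Consequently
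$$\phi(-\sigma_i\langle w,x_i\rangle)\le|\langle c,x_i\rangle|\,\mathbb 1_{\{|\langle c,x_i\rangle|>R/4\}}.$$
If $w$ is thin, the right side vanishes by (c). Then (5.11) has no negative terms.

Otherwise $\|c\|>2\varepsilon$. Since $R/4\ge K_0\sqrt L\|c\|$, (5.5) bounds the sum of the right sides by $Kd\|c\|$. On the other hand, each index in Lemma 5.8 has $\phi(-\sigma_i\langle w,x_i\rangle)\ge\|c\|/2$. By (5.10),
$$F_\alpha(w)\ge\frac{d\|c\|}{n\Delta}\Big(\frac L2-K\sqrt L\Big)\ge0.$$

**Conclusion.** We have $\phi(t)=(t+|t|)/2$ and $X^T\alpha=0$. So, with or without a skip connection,
$$\sum_i\alpha_if(x_i;W)=\frac12\sum_\ell v_\ell F_\alpha(w_\ell)\ge0.$$
Put $\tilde\alpha_i=\alpha_i\|x_i\|/\sqrt{dL}$. By homogeneity, the outputs $f(W)$ on the normalized inputs obey $\langle\tilde\alpha,f(W)\rangle\ge0$. By (5.9), (E1) and Lemma 5.3, $\|\tilde\alpha+y/n\|_1=o(1)$. Hence
$$(1+o(1))\|f(W)-y\|_\infty\ge\langle\tilde\alpha,f(W)-y\rangle\ge-\langle\tilde\alpha,y\rangle=1-o(1).\qquad∎$$

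## A Proofs for the exponents

### A.1 Proof of Lemma 5.1

The definition of $e_j$ says that $e_j\ge\sum_{s\in J}(a_s-e_j)$ for all $J\subseteq[j]$, with equality for some $J$. This is (5.1).

By induction, $e_j<a_{j+1}<\kappa$. Clearly $e_{j+1}\ge e_j$, and equality would contradict (5.1). So $e_j$ increases strictly, and by (2.1) so does $a_j$. The bound $a_{j+1}-e_j\le a_1$ is immediate. If $e_j$ had a limit $e<\kappa$, then $a_j$ would have a limit above $e$, and the right side of (5.1) would diverge.

For $\kappa=1$ we have $(a_1,\dots,a_4)=(81,108,123,133)/243$ and $e_4=91/243>a_1$. This inequality scales to all $\kappa\le3/2$. For larger $\kappa$, we have $a_1=1/2$, while $e_4$ is nondecreasing in $\kappa$. ∎

### A.2 Proof of Theorem 2.3

Take $\kappa=1$ and put $\delta_s=1-\gamma_s=\frac23(1-e_{s-1})$. For $0<t<1$ define
$$\Psi(t)=\sum_{s\ge1}(t-\delta_s)\,\mathbb 1_{\{\delta_s<t<3\delta_s/2\}}.$$
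If $1-e_j\le t<1-e_{j-1}$, then $\Psi(t)=\sum_{s\le j}(a_s-1+t)_+$. By (5.1) this lies between $e_j$ and $a_j$. Thus $1-t\le\Psi(t)\le1$.

For $\operatorname{Re}z>1$, termwise integration gives
$$h(z)\sum_s\delta_s^z=\int_0^1\Psi(t)t^{z-2}\,dt,\qquad h(z):=\int_1^{3/2}(t-1)t^{z-2}\,dt.$$
The integral of $\Psi$ equals $1/(z-1)$ plus a function holomorphic on $\operatorname{Re}z>0$. We have $h(1)=\frac12-\log\frac32>0$. For real $\xi\ne0$ and $b=\log\frac32$, integration by parts gives
$$i\xi\,h(1+i\xi)=(e^b-1)e^{i\xi b}-\int_0^be^xe^{i\xi x}\,dx.$$
The last integral has modulus strictly below $e^b-1$, so $h(1+i\xi)\ne0$. Hence $\sum_s\delta_s^z-1/(h(1)(z-1))$ extends continuously to $\operatorname{Re}z\ge1$.

We now use the Wiener–Ikehara theorem [16]. It states that if $N$ is nondecreasing, $\int_1^\infty x^{-z}dN(x)$ converges for $\operatorname{Re}z>1$, and its difference from $A/(z-1)$ extends continuously to $\operatorname{Re}z\ge1$, then $N(x)\sim Ax$. Apply it to $N(x)=\#\{s:1/\delta_s\le x\}$ and take $x=1/\delta_m$. This gives $m\delta_m\to1/h(1)$. ∎

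## B Proofs for sampling and approximation

### B.1 Proof of Lemma 5.4

For each of the four weights, the stated pair is $(w\mapsto\mathbb E[\omega|\langle w,x\rangle|],\ \mathbb E[\omega x])$. This is immediate for the last three. For the first, the factor $e^{-\langle u,x\rangle^2/2\theta^2}$ has mean $\theta/\sqrt{1+\theta^2}$. Under the Gaussian law reweighted by this factor, $\langle w,x\rangle$ is centered normal with variance $(\rho_u(w)^2+\theta^2)/(1+\theta^2)$. The formula follows.

A Lipschitz constant is the essential supremum of the norm of the gradient. It therefore suffices to compare the empirical and population means of $\omega x$ and $\omega\operatorname{sign}(\langle w,x\rangle)x$, uniformly in $w$.

Let $A$ be an intersection of at most three half-spaces, and let $b$ be a unit vector. Write
$$\langle b,x\rangle=\int_0^\infty\big(\mathbb 1_{\{\langle b,x\rangle>t\}}-\mathbb 1_{\{\langle b,x\rangle<-t\}}\big)\,dt.$$
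Use (E3) for $t\le K_0\sqrt L$. For larger $t$, use (5.5) and the Gaussian tail, enlarging $K_0$ if necessary. This gives
$$\|\mathbb E_n[\mathbb 1_Ax]-\mathbb E[\mathbb 1_Ax]\|\le KL^{3/2}\big(\sqrt{P(A)d/n}+d/n\big).$$
For the last three weights, the error is thus at most $d^{-1/K}$. For the first, use
$$e^{-\langle u,x\rangle^2/2\theta^2}=\int_0^\infty\mathbb 1_{\{|\langle u,x\rangle|\le t\theta\}}\,te^{-t^2/2}\,dt,\qquad P(|\langle u,x\rangle|\le t\theta)\le t\theta.$$
The error is at most $KL^{3/2}\sqrt{d/(n\theta)}\le d^{-1/K}$. The same formula and (E3) bound the $\ell_1$ norm.

Finally, all four weights are bounded by $7/r$. By (5.5) and Lemma 5.3, removing the discarded indices changes each mean by at most
$$\frac K{nr}\big(d+n\Delta L^{-11/2}\big)\le KL^{-5/2}.\qquad∎$$

### B.2 Proof of Lemma 5.5

By linearity and Lemma 5.4, it suffices to represent one atom $\theta\chi(\rho_u/\theta)$.

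Consider the closed span, in the supremum norm on $[0,\infty)$, of the functions $t(t^2+h)^{-1/2}$ with $h\in[1,4]$. All their derivatives in $h$ are bounded uniformly in $t$, so the span contains these derivatives at $h=1$. In the variable $\xi=t/\sqrt{1+t^2}$, they are nonzero multiples of $\xi(1-\xi^2)^i$ for $i\ge0$. The span thus contains all odd polynomials in $\xi$. By the Weierstrass theorem, it contains every continuous function of $\xi\in[0,1]$ that vanishes at $0$. In particular it contains $\chi_0'$ and $\chi_1'$.

Given $\eta'>0$, choose finitely many numbers $c_i$ and $h_i\in[1,4]$, depending only on $\chi$ and $\eta'$, with
$$\sup_t\Big|\chi'(t)-\sum_ic_i\,t(t^2+h_i)^{-1/2}\Big|\le\eta'.$$
Put $\psi(\rho)=\theta\chi(\rho/\theta)-\sum_ic_i\sqrt{\rho^2+h_i\theta^2}-c_0$, where $c_0$ makes $\psi(0)=0$. Then $c_0$ is bounded in terms of $\eta'$, and $|\psi|,|\psi'|\le\eta'$ on $[0,1]$. By (5.6) and Lemma 5.4, the vector
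$$c_0[\sqrt{\pi/2}\,]+\sum_ic_i[\omega_{u,\sqrt{h_i}\theta}]$$
represents the atom, paired with $0$, within $2\eta'+o(1)$. Its size is bounded because $\theta\ge\Delta/K$. ∎

## C Proofs for the correction and the model certificate

Both proofs use the following gadget. For a unit vector $z$, a vector $p$, and $\theta\le1$, there is a combination $T_{z,\theta,p}$ of two $\chi_0$-atoms of scale $\theta/2$ such that:

- it is supported in $\{\rho_z\le3\theta/4\}$ and has gradient $p$ at $z$;
- its coefficients and Lipschitz constant are at most $C(\|p\|+|\langle p,z\rangle|/\theta)$.

To build it, center the first atom at distance $\theta/4$ from $z$, in the direction of the tangential part of $p$. At $z$, this atom has value at most $\theta/2$. Its tangential gradient there points in the chosen direction and has norm $\frac32\sqrt{1-\theta^2/16}\ge1$. A multiple of it therefore matches the tangential part of $p$. The second atom is centered at $z$. Its gradient there is $\theta z/2$, so it can match the radial part.

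Set $\delta_1=1$ and $\delta_s=\min_{t<s}\rho(z_s,z_t)$ for $s>1$. Then $\Delta\le\delta_s\le1$. Each induction below has at most $m$ steps, so its constants depend only on $m$.

### C.1 Proof of Lemma 5.6

Assume $\|\mathbf p\|_*=1$. Put $G_0=0$ and
$$G_s=G_{s-1}+T_{z_s,\ \delta_s,\ p_s-\nabla G_{s-1}(z_s)}.$$
The added term vanishes near the earlier centers, so $\nabla G_s(z_t)=p_t$ for all $1\le t\le s$.

For $s>1$, compare with the nearest earlier center. The definition of $\|\cdot\|_*$ and (5.6) give
$$|\langle p_s,z_s\rangle-G_{s-1}(z_s)|\le\big(1+\sqrt2\operatorname{Lip}(G_{s-1})\big)\delta_s.$$
This also holds for $s=1$. Hence the added term has coefficients and Lipschitz constant at most $C(1+\operatorname{Lip}(G_{s-1}))$. It follows that $G_q$ is $K$-simple and $K$-Lipschitz.

Represent $(G_q,p_0)$ within $1/4$ by Lemma 5.5. By (5.7), the resulting vector $\beta$ obeys
$$\|\mathcal D(\beta)-\mathbf p\|_*\le\tfrac12,\qquad\operatorname{Lip}(F_\beta)+\operatorname{size}(\beta)\le K.$$
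Repeat with the residual $\mathbf p-\mathcal D(\beta)$ and sum the geometric series. ∎

### C.2 Proof of Lemma 5.7

Start with $\Phi_0=1$, interpreting the distance to an empty set as $1$. Suppose $\Phi_{s-1}$ is $K'$-Lipschitz and has the stated properties for $z_1,\dots,z_{s-1}$ with constant $K'$. Then
$$h:=\Phi_{s-1}(z_s)\in[\delta_s/K',\ \sqrt2K'\delta_s].$$
Let $p$ be the tangential gradient of $\Phi_{s-1}$ at $z_s$. Write $\rho=\rho_{z_s}$, take $\theta=\delta_s/K''$ with $K''\ge2$, and set
$$\Phi_s=\Phi_{s-1}-T_{z_s,\theta,p}-h(1-\rho/\theta)_+^2.$$
Nothing changes outside $\{\rho\le\theta\}$, and in particular near the earlier centers.

The function $\Phi_{s-1}-T_{z_s,\theta,p}$ has value $h$ at $z_s$. It is $CK'$-Lipschitz, whatever the value of $\theta$. Also $1-(1-t)^2\ge t$ on $[0,1]$. So on $\{\rho\le\theta\}$,
$$\Phi_s\ge(h/\theta-\sqrt2CK')\rho\ge\rho,$$
provided $K''$ is large in terms of $K'$.

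Finally,
$$-h(1-\rho/\theta)_+^2=-\frac h\theta\cdot\theta\chi_1(\rho/\theta)+\mu_s\rho,\qquad\mu_s=\frac{2h}\theta\le3K'K''.$$
So $\Phi_s$ has the required form and a bounded Lipschitz constant. Near $z_s$ we have $\Phi_s-\mu_s\rho=\Phi_{s-1}-T_{z_s,\theta,p}-h-h\rho^2/\theta^2$, which has zero value and gradient at $z_s$. Take $\Phi=\Phi_q$. ∎

## D Points near a center's hyperplane (Proof of Lemma 5.8)

Let $A$ be the set of $x$ that obey (5.8) and do not fall under case (a). We claim that $P(A)\ge\tau/K$.

Let $\xi_1,\dots,\xi_j$ be the projections onto $z^\perp$ of the edge vectors of the forest. They lie in $V\cap z^\perp$ and obey $\|\xi_s\|\le\sqrt2t_s=o(1)$. For a small constant $\nu=\nu(m)$, let $Q=\mathcal N(0,\Sigma)$ with
$$\Sigma^{-1}=I+\frac{zz^T}{\varepsilon^2}+\sum_{s=1}^j\frac{\xi_s\xi_s^T}{\nu^2\varepsilon^2}.$$

Under $Q$, the components of $x$ along $z$, in $V\cap z^\perp$, and in $V^\perp$ are independent and centered. The first has variance at most $\varepsilon^2$, and the last is standard. So (5.8) has $Q$-probability at least $0.34\cdot0.5\cdot0.15>1/40$.

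For an edge $(u,u')$ of the forest, $\langle u-u',x\rangle$ has $Q$-variance at most $(\nu^2+2t_j^2)\varepsilon^2\le2\nu^2\varepsilon^2$. The variance of $\langle u,x\rangle$ is at least $1/\|\Sigma^{-1}\|\ge\varepsilon^2/3$. Comparing both variables with $\sqrt\nu\,\varepsilon$ gives
$$Q\big(|\langle u,x\rangle|\le|\langle u-u',x\rangle|\big)\le C\sqrt\nu.$$
Up to a null set, case (a) requires this event for some edge. Hence $Q(A)\ge1/80$ when $\nu$ is small.

The density of $Q$ with respect to the standard Gaussian is at most $(\det\Sigma)^{-1/2}$. Hadamard's inequality, applied to the Gram matrix of the rank-one terms, gives
$$\det\Sigma^{-1}\le(1+\varepsilon^{-2})\prod_{s=1}^j\Big(1+\frac{2t_s^2}{\nu^2\varepsilon^2}\Big).$$
Using (5.1), we conclude that
$$P(A)\ge\frac\varepsilon K\prod_{s=1}^j\min\Big(1,\frac\varepsilon{t_s}\Big)=\frac\tau K\,\Lambda^{e_j-\sum_{s\le j}(a_s-e_j)_+}=\frac\tau K.$$

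Since $\tau=dL^2/n$, (E3) shows that $A$ contains at least $dL^2/K$ sample points. None falls under (a). None falls under (c), because $\varepsilon\le R$. At most $md$ fall under (b). So at least $d$ of them are kept. ∎
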